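\documentclass[11pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Trun}{\operatorname{Trun}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hell}{D_{\mathrm H}}
\newcommand{\Lbar}{\overline L}

\title{Reverse-KL Policy Distillation:\\A Short Proof of the Online Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

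\begin{abstract}
Liu, Wei, and Zimmert recently showed that exponential weights with clipped
prefix comparisons is minimax optimal for online reverse Kullback--Leibler (KL)
distillation with full teacher feedback. Their proof of the upper bound uses
randomly stopped trajectory laws, several changes of measure, a regret bound,
and four applications of a martingale inequality.

We give a short elementary proof of the same high-probability guarantee, for
the same algorithm and under the same assumption. It has two ingredients. A
telescoping sum of \emph{harmonic means} of prefix probabilities shows that
truncation keeps a constant fraction of the combined clipped risk of any two
policies. Markov's inequality for one \emph{ratio of weights} then bounds the
probability of returning any given policy. The first ingredient also yields the
offline full-feedback guarantee in a few lines.
\end{abstract}

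\section{Introduction}\label{sec:intro}

In policy distillation, a student learns to imitate a teacher that may lie
outside its policy class. Under reverse KL, each candidate student is judged on
the trajectories that it would generate itself. An online learner, however,
sees trajectories only from the policies that it executes. It must therefore
rank most candidates using data from the wrong distribution.

\citet{liu2026} overcome this mismatch when the teacher reveals its whole
action distribution at every visited state. Their algorithm clips both the
accumulated local KL and the prefix importance ratios, and runs exponential
weights on the resulting losses. Formally, for a teacher $\pi^\star$ and a
finite class $\Pi$ with second-moment parameter $B$, their main theorem
\citep[Theorem~3.2]{liu2026} says that after $T$ episodes the output
$\widehat\pi\in\Pi$ satisfies
\[
 \KL(P^{\widehat\pi}\|P^{\pi^\star})
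 \le O\!\left(B\left[\min_{\pi\in\Pi}\KL(P^\pi\|P^{\pi^\star})
 +\frac{\log(|\Pi|/\delta)}T\right]\right)
\]
with probability at least $1-\delta$. The algorithm is simple, but its analysis
draws on nine lemmas (B.1--B.5, D.2--D.4, and D.6 there) and on the regret
bound for exponential weights.

We prove this theorem from two observations. The first is that truncation is
easier to analyze for two policies at once. The harmonic mean of their prefix
probabilities is comparable to the minimum that the algorithm uses, and the
Cauchy--Schwarz inequality bounds how much of it is lost in one step. Summing
over steps gives the comparison that we need (Lemma~\ref{lem:pair}). The
teacher's trajectory law never enters this argument.

The second observation is that the risk incurred during training need not be
bounded at all. Poor rollouts may raise the weight of a bad candidate $\pi$,
but they also raise the weight of the best candidate $\pi^\dagger$. In the
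ratio $w_t(\pi)^{1/49}/w_t(\pi^\dagger)^{48/49}$ the bounds on these two effects
cancel. The expectation of the ratio therefore decays geometrically, and
Markov's inequality finishes the proof.

Table~\ref{tab:proofs} compares the two proofs. Ours is contained in
Section~\ref{sec:online} and Appendices~\ref{app:truncation}--\ref{app:weights},
and relies only on the KL chain rule and textbook inequalities. The Hellinger
and offline guarantees (Corollary~\ref{cor:hellinger} and
Theorem~\ref{thm:offline}) are by-products that the main proof does not use.
The lower bounds of \citet{liu2026} are separate results, and we do not revisit
them.

\begin{table}[ht]
 \centering
 \caption{Steps in the two proofs of the online full-feedback guarantee.}
 \label{tab:proofs}
 \small
 \renewcommand{\arraystretch}{1.25}
 \begin{tabularx}{\linewidth}{@{}l >{\raggedright\arraybackslash}X
   >{\raggedright\arraybackslash}p{0.27\linewidth}@{}}
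  \toprule
  Step & \citet{liu2026} & This paper\\
  \midrule
  Prefix truncation
  & Randomly stopped laws and their KL, two uses of the KL variational
    inequality, Hellinger data processing, a triangle inequality for overlaps
  & Cauchy--Schwarz and a telescoping sum\\
  Training risk
  & Regret bound, three martingale bounds, self-bounding
  & Not needed\\
  Final selection
  & Log-weight comparison and a fourth martingale bound
  & Markov's inequality for a ratio of weights\\
  \bottomrule
 \end{tabularx}
\end{table}

\paragraph{Related work.}
The closest work is \citet{liu2026}, which contains the only earlier proof of
the theorem that we know. The algorithms, the clipped and truncated risks, and
the two moment facts in \eqref{eq:moments} are theirs. Their proof also uses a
one-policy version of our remaining budget $b_h$, as a survival probability.
The harmonic mean of two distributions is familiar from triangular
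discrimination \citep{lecam1986,topsoe2000}, and products of powers of weights
are a classical tool for eliminating dominated strategies
\citep{akin1980,imhof2005}. Our contribution is the symmetric comparison with
its telescoping proof, and the choice of exponents that cancels the rollout
risk. See Appendix~\ref{app:related} for other connections.

\section{Problem formulation}\label{sec:setup}

We use the model and most of the notation of \citet{liu2026}.

\paragraph{Notation.}
Let $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$, with the conventions $0/0=0$
and $0\cdot\infty=0$. The squared Hellinger distance is
$\Hell^2(p,q)=\|\sqrt p-\sqrt q\|_2^2=2-2\sum_z\sqrt{p(z)q(z)}$.
Applying $-\log x\ge1-x$ to $x=\sqrt{q(z)/p(z)}$ shows that
$\Hell^2(p,q)\le\KL(p\|q)$. Hence any distributions $p,p',q$ satisfy
\begin{equation}\label{eq:local}
 \Hell^2(p,p')\le2\Hell^2(p,q)+2\Hell^2(p',q)
 \le2\KL(p\|q)+2\KL(p'\|q).
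\end{equation}

\paragraph{Setting.}
The environment has discrete states and actions and horizon $H$. A policy $\pi$
generates a trajectory $\tau=(s_1,a_1,\ldots,s_H,a_H)$ with law $P^\pi$ through
$s_1\sim\mu$, $a_h\sim\pi_h(\cdot\mid s_h)$, and
$s_{h+1}\sim\mathsf P_h(\cdot\mid s_h,a_h)$. For $h\in[H]$, the prefix
$\xi_h=(s_1,a_1,\ldots,s_h)$ has marginal probability $P^\pi(\xi_h)$. We also
set $\xi_{H+1}=\tau$. Given the teacher $\pi^\star$, define
\[
 k_h(s;\pi)=\KL\bigl(\pi_h(\cdot\mid s)\|\pi_h^\star(\cdot\mid s)\bigr)
 \in[0,\infty],
 \qquad K_\pi(\tau)=\sum_{h=1}^Hk_h(s_h;\pi).
\]
The risk is $L(\pi)=\KL(P^\pi\|P^{\pi^\star})$, which equals
$\E_{P^\pi}[K_\pi]$ by the chain rule. The candidate class $\Pi$ is finite and
may exclude $\pi^\star$. Its smallest risk is denoted by $L^\star$.

\paragraph{Observation models.}
An \emph{online} learner adaptively picks $\pi_t\in\Pi$ in each round
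$t\in[T]$ and sees $\tau_t\sim P^{\pi_t}$. An \emph{offline} learner sees $T$
independent trajectories $\tau_t^\star\sim P^{\pi^\star}$. Both have
\emph{full feedback}: they observe $\pi_h^\star(\cdot\mid s_h)$ at every state
on these trajectories.

\paragraph{Boundedness assumption.}
The only assumption is Assumption~2.1 of \citet{liu2026}.

\begin{assumption}[Relative second-moment bound]\label{ass:moment}
For some $B\ge1$, all $\pi\in\Pi$ satisfy
$\E_{P^\pi}[K_\pi^2]\le B\,L(\pi)<\infty$.
\end{assumption}

\section{Online learning from student trajectories}\label{sec:online}

We first quantify what is lost by clipping the losses and truncating the
importance ratios. We then recall the algorithm and prove its guarantee.

\subsection{Comparing two policies on shared prefixes}

The clipped risk of $\pi$ is $\Lbar(\pi)=\E_{P^\pi}[\min\{1,K_\pi\}]$. The
clipped loss $\min\{1,K_\pi\}$ is the sum over $h\in[H]$ of the increments
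\begin{equation}\label{eq:increments}
 e_h(\xi_h;\pi)=\min\Bigl\{k_h(s_h;\pi),\
 \Bigl(1-\sum_{u<h}k_u(s_u;\pi)\Bigr)_+\Bigr\}.
\end{equation}
Indeed, $e_h$ is the amount by which $\min\{1,\sum_{u\le h}k_u\}$ exceeds
$\min\{1,\sum_{u<h}k_u\}$. The next lemma is the only place where
Assumption~\ref{ass:moment} is needed.

\begin{lemma}[Cost of clipping]\label{lem:clip}
Under Assumption~\ref{ass:moment},
$\Lbar(\pi)\le L(\pi)\le\frac43B\,\Lbar(\pi)$ for all $\pi\in\Pi$.
\end{lemma}

Rollouts of $\pi'$, with importance ratios capped at one, measure the truncated
risk
\begin{equation}\label{eq:trun}
 \Trun(\pi,\pi')=\sum_{h=1}^H\sum_{\xi_h}
 \min\{P^\pi(\xi_h),P^{\pi'}(\xi_h)\}\,e_h(\xi_h;\pi)\ \le\ \Lbar(\pi),
\end{equation}
which \citet{liu2026} write as $\Trun_{\pi'}[\Lbar(\pi)]$. It can be much
smaller than $\Lbar(\pi)$. The sum of the two directions, however, loses only a
constant factor.

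\begin{lemma}[Symmetric comparison]\label{lem:pair}
Any two policies $\pi,\pi'$, in $\Pi$ or not, satisfy
\begin{align*}
 \Lbar(\pi)+\Lbar(\pi')
 &\le\sum_\tau\bigl(P^\pi(\tau)+P^{\pi'}(\tau)\bigr)
      \min\{1,K_\pi(\tau)+K_{\pi'}(\tau)\}\\
 &\le12\bigl(\Trun(\pi,\pi')+\Trun(\pi',\pi)\bigr).
\end{align*}
\end{lemma}

The two policies start with the same probability mass. They can separate only
at a prefix where at least one of them disagrees with the teacher, and the loss
at that prefix is recorded before they separate. Appendix~\ref{app:truncation}
makes this precise by tracking $P^\pi P^{\pi'}/(P^\pi+P^{\pi'})$ from one step
to the next. It also proves Lemma~\ref{lem:clip}.

\subsection{Online learning through a ratio of weights}

Algorithm~\ref{alg:online} is Algorithm~1 of \citet{liu2026}, who take
$\eta=1/256$. With $\xi_{t,h}$ denoting the prefixes of $\tau_t$, its loss is
\begin{equation}\label{eq:loss}
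 \ell_t(\pi)=\sum_{h=1}^H
 \min\left\{1,\frac{P^\pi(\xi_{t,h})}{P^{\pi_t}(\xi_{t,h})}\right\}
 \bigl(e_h(\xi_{t,h};\pi)-e_h(\xi_{t,h};\pi_t)\bigr).
\end{equation}
The ratio does not involve the dynamics, so full feedback determines
$\ell_t(\pi)$ for every $\pi\in\Pi$.

\begin{algorithm}[ht]
 \caption{Exponential weights with bounded prefix comparisons \citep{liu2026}}
 \label{alg:online}
 \small
 \begin{algorithmic}[1]
  \Require Class $\Pi$, number of episodes $T$, step size $\eta$.
  \State Let $w_1$ be uniform on $\Pi$.
  \For{$t=1,\ldots,T$}
   \State Draw $\pi_t\sim w_t$, and observe $\tau_t\sim P^{\pi_t}$ with full feedback.
   \State Let $w_{t+1}$ be the distribution with
     $w_{t+1}(\pi)\propto w_t(\pi)e^{-\eta\ell_t(\pi)}$.
  \EndFor
  \State Output any maximizer $\widehat\pi$ of $w_{T+1}$.
 \end{algorithmic}
\end{algorithm}

\begin{theorem}[Online full-feedback guarantee; Theorem~3.2 of \citealp{liu2026}]
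\label{thm:online}
Let Assumption~\ref{ass:moment} hold, and let $0<\eta\le1/144$, $T\ge1$, and
$\delta\in(0,1)$. With probability at least $1-\delta$, the output of
Algorithm~\ref{alg:online} satisfies
\[
 L(\widehat\pi)\le3136\,B\left[L^\star+\frac{\log(|\Pi|/\delta)}{\eta T}\right].
\]
In particular, $\eta=1/256$ gives
$L(\widehat\pi)\le O\bigl(B[L^\star+\log(|\Pi|/\delta)/T]\bigr)$ with a
universal constant.
\end{theorem}

We have not optimized the constants. Write $\E_t$ for expectation given the
first $t-1$ rounds, so that $w_t$ is fixed while $\pi_t$ and $\tau_t$ are
random. Let $R_t=\sum_{\pi\in\Pi}w_t(\pi)\Lbar(\pi)$ be the expected clipped
risk of the rollout policy. Lemma~\ref{lem:pair} and a second-order expansion
of the update give the following bounds, which are proved in
Appendix~\ref{app:weights}.

\begin{lemma}[One-round change of a weight]\label{lem:round}
If $0<\eta\le1/144$, then for all $\pi\in\Pi$ and $t\in[T]$,
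\begin{align}
 \E_t\left[\frac{w_{t+1}(\pi)}{w_t(\pi)}\right]
 &\le1+\eta\left(2R_t-\frac{\Lbar(\pi)}{24}\right),\label{eq:up}\\
 \E_t\left[\frac{w_t(\pi)}{w_{t+1}(\pi)}\right]
 &\le1+\eta\left(2\Lbar(\pi)-\frac{R_t}{24}\right).\label{eq:down}
\end{align}
\end{lemma}

The random quantity $R_t$ appears with opposite signs in the two bounds. Mixing
them in the proportion $1:48$ removes it.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\pi^\dagger$ minimize $\Lbar$ over $\Pi$. Fix $\pi\in\Pi$ and set
\[
 \Psi_t=\frac{w_t(\pi)^{1/49}}{w_t(\pi^\dagger)^{48/49}},
 \qquad
 \Delta(\pi)=\frac{\Lbar(\pi)-2304\,\Lbar(\pi^\dagger)}{1176}.
\]
The weighted AM--GM inequality, followed by \eqref{eq:up} for $\pi$ and
\eqref{eq:down} for $\pi^\dagger$, gives
\begin{align*}
 \E_t\left[\frac{\Psi_{t+1}}{\Psi_t}\right]
 &\le\frac1{49}\E_t\left[\frac{w_{t+1}(\pi)}{w_t(\pi)}\right]
  +\frac{48}{49}\E_t\left[\frac{w_t(\pi^\dagger)}{w_{t+1}(\pi^\dagger)}\right]\\
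 &\le1+\frac\eta{49}\left(2R_t-\frac{\Lbar(\pi)}{24}
  +96\,\Lbar(\pi^\dagger)-2R_t\right)
 =1-\eta\Delta(\pi)\le e^{-\eta\Delta(\pi)}.
\end{align*}
Initially $\Psi_1=|\Pi|^{47/49}\le|\Pi|$. If $\widehat\pi=\pi$, then
$w_{T+1}(\pi)\ge w_{T+1}(\pi^\dagger)\ge w_{T+1}(\pi^\dagger)^{48}$, so
$\Psi_{T+1}\ge1$. By Markov's inequality and the tower property,
\[
 \Prob\{\widehat\pi=\pi\}\le\E[\Psi_{T+1}]\le|\Pi|\,e^{-\eta T\Delta(\pi)}.
\]
Thus each candidate with $\eta T\Delta(\pi)>\log(|\Pi|^2/\delta)$ is returned
with probability at most $\delta/|\Pi|$. A union bound shows that, with
probability at least $1-\delta$,
\begin{equation}\label{eq:clipped-oracle}
 \Lbar(\widehat\pi)\le2304\min_{\pi\in\Pi}\Lbar(\pi)
 +\frac{1176\log(|\Pi|^2/\delta)}{\eta T}.
\end{equation}
The theorem follows from Lemma~\ref{lem:clip} and
$\log(|\Pi|^2/\delta)\le2\log(|\Pi|/\delta)$.
\end{proof}

\paragraph{Extension to Hellinger distance.}
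The proof of \eqref{eq:clipped-oracle} uses one property of the local KL: it
dominates the local squared Hellinger distance. We may therefore use that
distance itself as the local loss.

\begin{corollary}[Online Hellinger guarantee]\label{cor:hellinger}
Run Algorithm~\ref{alg:online} with $\eta=1/256$ and with $k_h(s;\pi)$ replaced
by $\Hell^2(\pi_h(\cdot\mid s),\pi_h^\star(\cdot\mid s))$. Without any
boundedness assumption, with probability at least $1-\delta$,
\[
 \Hell^2(P^{\widehat\pi},P^{\pi^\star})\le
 O\!\left(\min_{\pi\in\Pi}\Hell^2(P^\pi,P^{\pi^\star})
 +\frac{\log(|\Pi|/\delta)}T\right).
\]
\end{corollary}

\citet[Theorem~3.4]{liu2026} obtain this bound for a different algorithm, whose
local loss carries the extra factor $\sqrt{P^{\pi^\star}(\xi_h)/P^\pi(\xi_h)}$.
The corollary, proved in Appendix~\ref{app:hellinger}, shows that this factor
can be dropped.

\section{Offline learning from teacher trajectories}\label{sec:offline}

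For teacher-generated data, \citet{liu2026} minimize the empirical clipped
loss,
\begin{equation}\label{eq:erm}
 \widehat\pi\in\operatorname*{arg\,min}_{\pi\in\Pi}
 \sum_{t=1}^T\min\{1,K_\pi(\tau_t^\star)\}.
\end{equation}

\begin{theorem}[Offline full-feedback guarantee; Theorem~4.2 of \citealp{liu2026}]
\label{thm:offline}
Let Assumption~\ref{ass:moment} hold and $\delta\in(0,1)$. With probability at
least $1-\delta$, the estimator \eqref{eq:erm} satisfies
$L(\widehat\pi)\le B\bigl[646\,L^\star+30\log(|\Pi|/\delta)/T\bigr]$.
\end{theorem}

Here the data come from $P^{\pi^\star}$, while $\Lbar(\pi)$ is an average under
$P^\pi$. The required change of measure is the case $\pi'=\pi^\star$ of
Lemma~\ref{lem:pair}. Appendix~\ref{app:offline} gives the proof.

\section{Conclusion}

The online guarantee of \citet{liu2026} follows from two one-step inequalities.
Within an episode, two policies lose shared mass only in proportion to the
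losses recorded on that mass. Across episodes, the weight of a bad candidate
decays relative to a power of the best candidate's weight, whatever the quality
of the rollouts. The numerical constants remain large, and it would be useful
to know how large a step size the algorithm can tolerate.

\appendix

\section{Related work}\label{app:related}

\paragraph{Imitation and distillation theory}
\citet{rohatgi2025} prove an oracle inequality in trajectory Hellinger distance
for misspecified offline imitation learning. Corollary~\ref{cor:hellinger} has
the same form. \citet{yao2026} analyze one round of on-policy distillation with
a fixed sampling policy. Their bound depends on a $\chi^2$ divergence between
prefix laws, whereas Theorem~\ref{thm:online} has no distribution-shift term.

\paragraph{Local and trajectory divergences}
Bounds on the distance between two processes in terms of accumulated local
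distances go back at least to \citet{kabanov1986}. \citet{jayram2009} and
\citet[Lemma~D.2]{foster2024} give an approximate chain rule for squared
Hellinger distance. \citet[Appendix~D.4]{chen2025} study a clipped sum of local
KL divergences by a stopping argument. Lemma~\ref{lem:pair} belongs to this
family, but its upper bound counts only the mass that the two policies share.
Without the budget factor, the left side of \eqref{eq:telescope} below is the
triangular discrimination $\sum_\tau(P-P')^2/(P+P')$, which
\citet{foster2021} use to obtain small-loss bounds for contextual bandits.

\paragraph{Elimination of dominated strategies}
In replicator dynamics and exponential learning, one shows that a dominated
strategy dies out by comparing its weight with a geometric mean of other
weights \citep{akin1980,imhof2005,mertikopoulos2010}. The potential $\Psi_t$
adapts this idea. Our bounds do not say that $\pi^\dagger$ dominates $\pi$
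against every rollout policy, and equal exponents would leave a positive
multiple of $R_t$. This is why we give the denominator the larger exponent.

\section{Online learning}

\subsection{Clipping and prefix truncation}\label{app:truncation}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
The first inequality is immediate. Every $x\ge0$ satisfies
$x\le B\min\{1,x\}+x^2/(4B)$, by $B\ge1$ if $x\le1$ and by AM--GM if $x>1$.
Taking $x=K_\pi$ and averaging under $P^\pi$ gives
$L(\pi)\le B\Lbar(\pi)+L(\pi)/4$. Since $L(\pi)<\infty$, we may rearrange.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
The first inequality holds because $K_\pi,K_{\pi'}\ge0$. For the second, write
$P=P^\pi$ and $P'=P^{\pi'}$, and define on prefixes and trajectories
\[
 m=\frac{PP'}{P+P'},\qquad\text{so that}\qquad
 m\le\min\{P,P'\}\quad\text{and}\quad4m\le P+P'.
\]
Give the two policies a joint loss budget of one. Their loss at step $h$, the
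budget remaining after that step, and the amount spent in it are
\[
 \kappa_h=k_h(s_h;\pi)+k_h(s_h;\pi'),\qquad
 b_h=\Bigl(1-\sum_{u\le h}\kappa_u\Bigr)_+,\qquad
 d_h=b_{h-1}-b_h=\min\{\kappa_h,b_{h-1}\},
\]
with $b_0=1$. These are functions of $\xi_h$, and
\begin{equation}\label{eq:budget}
 b_h\kappa_h\le d_h\le e_h(\xi_h;\pi)+e_h(\xi_h;\pi').
\end{equation}
The left inequality holds because $b_h\le1$, and $d_h=\kappa_h$ whenever
$b_h>0$. The right one follows from \eqref{eq:increments} and
$\min\{x+y,b\}\le\min\{x,b\}+\min\{y,b\}$, because $b_{h-1}$ is at most
$(1-\sum_{u<h}k_u)_+$ for either policy.

\smallskip\noindent\emph{One step.}
Fix $h\in[H]$ and $\xi_h$ with $m(\xi_h)>0$. Put $p=\pi_h(\cdot\mid s_h)$ and
$p'=\pi'_h(\cdot\mid s_h)$, and sum $m$ over the extensions
$\xi_{h+1}\succ\xi_h$. The transition probability is a common factor of $P$ and
$P'$, so it factors out of $m$ and sums to one. Hence
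\begin{align*}
 \sum_{\xi_{h+1}\succ\xi_h}m(\xi_{h+1})
 &=\sum_a\frac{P(\xi_h)P'(\xi_h)\,p(a)p'(a)}{P(\xi_h)p(a)+P'(\xi_h)p'(a)}\\
 &\ge m(\xi_h)\Bigl(\sum_a\sqrt{p(a)p'(a)}\Bigr)^2
 \tag{Cauchy--Schwarz}\\
 &=m(\xi_h)\bigl(1-\tfrac12\Hell^2(p,p')\bigr)^2
 \ge m(\xi_h)(1-2\kappa_h).
\end{align*}
Cauchy--Schwarz is used in the form
$\sum_ax_a^2/y_a\ge(\sum_ax_a)^2/\sum_ay_a$, where the denominators $y_a$ sum
to $P(\xi_h)+P'(\xi_h)$. The last step uses $(1-x/2)^2\ge1-x$ and
\eqref{eq:local} with $q=\pi_h^\star(\cdot\mid s_h)$. Multiplying by $b_h$ and
applying \eqref{eq:budget} gives
\[
 \sum_{\xi_{h+1}\succ\xi_h}m(\xi_{h+1})\,b_h
 \ \ge\ m(\xi_h)(b_h-2d_h)\ =\ m(\xi_h)\,b_{h-1}-3\,m(\xi_h)\,d_h.
\]
This inequality also holds, trivially, when $m(\xi_h)=0$.

\smallskip\noindent\emph{Telescoping.}
Sum over $\xi_h$ and $h\in[H]$. The quantities $\sum_{\xi_h}m(\xi_h)b_{h-1}$
telescope, starting from $\sum_{s_1}\mu(s_1)/2=1/2$ and ending at
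$\sum_\tau m(\tau)b_H$. After multiplying by four, we obtain
\begin{equation}\label{eq:telescope}
 2-4\sum_\tau m(\tau)\,b_H
 \le12\sum_{h=1}^H\sum_{\xi_h}m(\xi_h)\,d_h
 \le12\bigl(\Trun(\pi,\pi')+\Trun(\pi',\pi)\bigr),
\end{equation}
where the last step uses \eqref{eq:budget} and $m\le\min\{P,P'\}$. Since
$4m\le P+P'$, the left side is at least $\sum_\tau(P(\tau)+P'(\tau))(1-b_H)$.
Finally, $1-b_H=\min\{1,K_\pi+K_{\pi'}\}$.
\end{proof}

\subsection{Exponential-weights analysis}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Loss moments.}
Write $V_t(\pi)=\Lbar(\pi)+R_t$. Given $\pi_t=\pi'$, the loss \eqref{eq:loss}
is a difference $X-Y$ of two weighted sums of increments. Both lie in $[0,1]$,
and by \eqref{eq:trun} their means are
\[
 x=\Trun(\pi,\pi')\le\Lbar(\pi),\qquad y=\Trun(\pi',\pi)\le\Lbar(\pi').
\]
The mean $x-y$ is antisymmetric in $(\pi,\pi')$, and $(X-Y)^2\le X+Y$.
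Averaging over $\pi'\sim w_t$ therefore gives
\begin{equation}\label{eq:moments}
 \sum_{\pi\in\Pi}w_t(\pi)\,\E_t[\ell_t(\pi)]=0,
 \qquad \E_t[\ell_t(\pi)^2]\le V_t(\pi).
\end{equation}
Next write $x-y=(x+y)-2y$ and $y-x=(x+y)-2x$, and bound $x+y$ from below by
Lemma~\ref{lem:pair}. The same averaging gives
\begin{equation}\label{eq:drift}
 \E_t[\ell_t(\pi)]\ge\frac{V_t(\pi)}{12}-2R_t,
 \qquad
 -\E_t[\ell_t(\pi)]\ge\frac{V_t(\pi)}{12}-2\Lbar(\pi).
\end{equation}

\smallskip\noindent\emph{Weight update.}
For $\sigma\in\{1,-1\}$, the function $z\mapsto z^{-\sigma}$ is convex on
$(0,\infty)$. By Jensen's inequality,
\[
 \left(\frac{w_{t+1}(\pi)}{w_t(\pi)}\right)^{\sigma}
 =\Bigl(\sum_{\pi'\in\Pi}w_t(\pi')\,
   e^{\eta(\ell_t(\pi)-\ell_t(\pi'))}\Bigr)^{-\sigma}
 \le\sum_{\pi'\in\Pi}w_t(\pi')\,e^{\sigma\eta(\ell_t(\pi')-\ell_t(\pi))}.
\]
Each exponent has absolute value at most $2\eta\le1$. Using $e^z\le1+z+z^2$ for
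$|z|\le1$, then $(u-v)^2\le2u^2+2v^2$, and then \eqref{eq:moments}, we get
\begin{align*}
 \E_t\left[\left(\frac{w_{t+1}(\pi)}{w_t(\pi)}\right)^{\sigma}\right]
 &\le1-\sigma\eta\,\E_t[\ell_t(\pi)]+2\eta^2\bigl(2R_t+V_t(\pi)\bigr)\\
 &\le1-\sigma\eta\,\E_t[\ell_t(\pi)]+\frac\eta{24}V_t(\pi).
 \tag{$R_t\le V_t(\pi)$, $6\eta\le1/24$}
\end{align*}
By \eqref{eq:drift}, the last line is at most $1+\eta(2R_t-V_t(\pi)/24)$ for
$\sigma=1$, and at most $1+\eta(2\Lbar(\pi)-V_t(\pi)/24)$ for $\sigma=-1$.
Since $V_t(\pi)\ge\max\{\Lbar(\pi),R_t\}$, this proves \eqref{eq:up} and
\eqref{eq:down}.
\end{proof}

\subsection{Online Hellinger learning}\label{app:hellinger}

\begin{proof}[Proof of Corollary~\ref{cor:hellinger}]
Define $K_\pi$, $e_h$, $\Lbar$, and $\Trun$ from the new local loss $k_h$. The
proof of Lemma~\ref{lem:pair} now needs only the first inequality in
\eqref{eq:local}. Lemma~\ref{lem:round} and \eqref{eq:clipped-oracle} follow as
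before. It remains to show that $\Lbar(\pi)$ and $\Hell^2(P,P')$ agree up to a
constant factor, where $P=P^\pi$ and $P'=P^{\pi^\star}$.

Take $\pi'=\pi^\star$, so that $\Trun(\pi^\star,\pi)=0$. By
\eqref{eq:telescope} and $b_H\le1$,
\[
 \Hell^2(P,P')\le\sum_\tau\frac{(P(\tau)-P'(\tau))^2}{P(\tau)+P'(\tau)}
 =2-4\sum_\tau m(\tau)\le12\Trun(\pi,\pi^\star)\le12\Lbar(\pi).
\]
For the other direction we use the prefix affinities
$A_h=\sum_{\xi_h}\sqrt{P(\xi_h)P'(\xi_h)}$, as \citet{liu2026} do. Summing
over the extensions of each prefix gives
$A_{h+1}=\sum_{\xi_h}\sqrt{P(\xi_h)P'(\xi_h)}\,(1-k_h(s_h;\pi)/2)$. Since
$A_1=1$ and $e_h\le k_h$, Lemma~\ref{lem:pair} yields
\[
 \frac{\Lbar(\pi)}{12}\le\Trun(\pi,\pi^\star)
 \le\sum_{h=1}^H\sum_{\xi_h}\sqrt{P(\xi_h)P'(\xi_h)}\,k_h(s_h;\pi)
 =2(1-A_{H+1})=\Hell^2(P,P').\qedhere
\]
\end{proof}

\section{Offline learning}\label{app:offline}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
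Let $Z_t(\pi)=\min\{1,K_\pi(\tau_t^\star)\}$ and $\nu(\pi)=\E[Z_t(\pi)]$.
Since $K_{\pi^\star}=0$, Lemma~\ref{lem:pair} and the definition
\eqref{eq:trun} give
\[
 \Lbar(\pi)+\nu(\pi)\le12\Trun(\pi,\pi^\star)\le12\min\{\Lbar(\pi),\nu(\pi)\}.
\]
Thus each of $\Lbar(\pi)$ and $\nu(\pi)$ is at most $11$ times the other.

The rest is a standard Chernoff argument. Let $\pi^\dagger$ minimize $\Lbar$
over $\Pi$. For $x,y\in[0,1]$ we have
$e^{y-x}\le e^{-x}+e^y-1\le1-x/2+2y$. By Markov's inequality and independence,
\[
 \Prob\{\widehat\pi=\pi\}
 \le\E\Bigl[\prod_{t=1}^Te^{Z_t(\pi^\dagger)-Z_t(\pi)}\Bigr]
 \le\exp\Bigl(-\frac T2\bigl(\nu(\pi)-4\nu(\pi^\dagger)\bigr)\Bigr).
\]
A union bound gives
$\nu(\widehat\pi)\le4\nu(\pi^\dagger)+2\log(|\Pi|/\delta)/T$ with probability
at least $1-\delta$. By Lemma~\ref{lem:clip},
$L(\widehat\pi)\le\frac{44}3B\,\nu(\widehat\pi)$ and
$\nu(\pi^\dagger)\le11L^\star$, which proves the claim.
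\end{proof}

\end{document}
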